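# HARDNESS THRESHOLDS FOR THE STATIONARITY TEST OF WASSERSTEIN-ROBUST POLICY ASCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent ascent method for finite Wasserstein-robust Markov decision processes chooses its direction, and tests $\zeta$-stationarity, through a linear program with one constraint per nearly worst-case vertex kernel. We prove that this program is NP-hard, and determine up to constant factors how far its test must be relaxed to become tractable. The task is to distinguish a $\zeta$-stationary policy from one that is not even $\eta$-stationary, for log-linear policies, horizon $T$ and returns in $[0,1]$. For tabular softmax policies and $T\ge8$, the threshold for $\eta$ has order $T^{3/2}\zeta$. With shared parameters, 2-Wasserstein balls and small $\zeta$, it has order $T^{3/4}\sqrt\zeta$, and one parameter suffices for hardness. Below a constant multiple of these thresholds the task is strongly NP-hard. Above another, a linear program of polynomial size solves it. Finding a stationary policy is easier than recognizing one: with exact policy evaluation, $O(T/\zeta^2)$ linear programs of polynomial size produce a $\zeta$-stationary policy.

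## 1 INTRODUCTION

The robust value of a policy is a minimum over transition kernels, so it has kinks where the worst-case kernel changes. Anonymous (2027) computes its one-sided derivatives under Wasserstein ambiguity and proposes *near-active ascent* (Algorithm 1 there). Each iteration seeks a direction that improves the return under every vertex kernel that is $\zeta$-optimal in each row. The method reaches a $\zeta$-stationary policy in $O(\zeta^{-2})$ iterations. That paper points out that an iteration may involve exponentially many kernels, and that omitting some requires an exact separation procedure. We ask whether the iteration can be made efficient, exactly or approximately.

Two lines of work bear on this question. In robust MDPs, rectangular ambiguity permits dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005), while non-rectangular ambiguity leads to NP-hard problems (Wiesemann et al., 2013; Kitamura et al., 2026). Wasserstein policy gradients are also studied by Hafsi et al. (2026).

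In nonsmooth optimization, Tian and So (2025) and Ye (2026) prove hardness of stationarity tests for piecewise affine functions. Their difficulty is already present at zero tolerance. Ours is caused by the tolerance: for $\zeta=0$ the test is a linear program of polynomial size.

The closest hardness results concern robust regret, which is NP-hard even for rectangular sets (Petrik et al., 2016; Engelen et al., 2026). There, as here, one kernel must serve two policies at once. Those results do not address derivatives along nearly worst-case kernels, or their dependence on the horizon and the tolerance.

Table 1: Distinguishing $\zeta$-stationary from not $\eta$-stationary. Here $\kappa=\sqrt{2/(9\pi)}\,T^{3/2}$. Factors $1+o(1)$ as $T\to\infty$ are omitted, and the second row takes $\zeta\to0$ first.

| Policy class | NP-hard for $\eta$ below | Polynomial-size program for $\eta$ above |
|---|---|---|
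| Tabular softmax | $\kappa\zeta$ | $2\kappa\zeta$ |
| Log-linear (hardness for $W_2$) | $\sqrt{\kappa\zeta}$ | $\sqrt{2\kappa\zeta}$ |

**Our contributions.**

- **A tractable test.** A relaxation over occupancy measures gives both upper bounds in Table 1 (Theorem 3.2).
- **Tabular policies.** The order $T^{3/2}\zeta$ cannot be improved unless P = NP, for any Wasserstein order, with two actions and states on a line (Theorem 3.3).
- **Shared parameters.** For $W_2$ in unrestricted dimension, the loss of a square root is unavoidable unless P = NP. This holds with one parameter, a fixed tolerance and any fixed $T\ge2$ (Theorem 3.4).
- **Ascent without enumeration.** A different step keeps the guarantees of near-active ascent for log-linear policies and uses only programs of polynomial size (Theorem 3.6).

## 2 PROBLEM FORMULATION

We use the finite model of Anonymous (2027, Section 3.3). The sets $\mathcal X\subset\mathbb R^d$ and $A$ are finite, the initial law is $\mu_0$, and $\Theta=[-B,B]^{d_\theta}$ with $B\ge1$. A *row* is a triple $(t,x,a)$ with $0\le t<T$. Its ambiguity set is the polytope
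$$\mathcal B_t(x,a)=\{p\in\mathcal P(\mathcal X):W_q(p,\mathbb P^0_t(x,a))\le\varepsilon\},$$
where $q\ge1$ is an integer and the transport cost is $c(x,y)=\|x-y\|^q$. The return is $R=\sum_t f(t,X_t,a_t,X_{t+1})+g(X_T)$.

**Assumption 2.1. (Policies and rewards).**

1. $\pi_t^\theta(x,a)\propto\exp\langle\theta,\chi_t(x,a)\rangle$, where $\|\chi_t(x,a)\|_1\le1$.
2. Rewards are nonnegative, and $R\le1$ along every sequence of states and actions.

This assumption is in force throughout. The policy is *tabular* if the features $\chi_t(x,a)$ are distinct coordinate vectors.

A *kernel* $P$ assigns a law $P(t,x,a)\in\mathcal B_t(x,a)$ to each row. Its expected return is $J_P(\theta)$ and its action values are $Q_t^P$. The robust values satisfy $V_T=g$ and
$$G_t(x,a)=\min_{p\in\mathcal B_t(x,a)}\langle p,f(t,x,a,\cdot)+V_{t+1}\rangle,\qquad V_t(x)=\sum_a\pi_t^\theta(x,a)G_t(x,a).$$
Thus $G_t=\min_PQ_t^P$ and $J:=\langle\mu_0,V_0\rangle=\min_PJ_P$. The *gap* of a law $p$ at a row is
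$$\langle p,f(t,x,a,\cdot)+V_{t+1}\rangle-G_t(x,a)\ge0.$$
We write $e_t^P(x,a)$ for the gap of $P(t,x,a)$. Inside expectations, $e_t$, $G_t$ and $\psi_t:=\nabla_\theta\log\pi_t^\theta$ are evaluated at $(X_t,a_t)$.

**Definition 2.2. (Near-active program; Anonymous, 2027).** A *selection* is a kernel whose rows are vertices of their balls. Let $S_\zeta(\theta)$ be the set of selections with all gaps at most $\zeta$. Let $T_\zeta(\theta)$ be the set of $r\in[-1,1]^{d_\theta}$ with $r_i\le0$ if $\theta_i\ge B-\zeta$ and $r_i\ge0$ if $\theta_i\le-B+\zeta$. Put
$$\Delta_\zeta(\theta)=\max\{\delta:\ r\in T_\zeta(\theta),\ \ \delta\le\langle\nabla J_\sigma(\theta),r\rangle\ \text{ for all }\sigma\in S_\zeta(\theta)\}.\tag{1}$$
The point $\theta$ is *$\zeta$-stationary* if $\Delta_\zeta(\theta)\le\zeta$.

Near-active ascent solves (1) at every iteration, and moves exactly when $\Delta_\zeta>\zeta$. Let $N_\zeta(b)=\max_{r\in T_\zeta(\theta)}\langle b,r\rangle$. This function is nonnegative, separable across coordinates and 1-Lipschitz for $\|\cdot\|_1$. The minimax theorem gives
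$$\Delta_\zeta(\theta)=\min\big\{N_\zeta(b):b\in\operatorname{conv}\{\nabla J_\sigma(\theta):\sigma\in S_\zeta(\theta)\}\big\}.\tag{2}$$

**Definition 2.3. (Relaxed test).** For $0<\zeta\le\eta$, the problem $\mathrm{Test}(\zeta,\eta)$ is to accept if $\theta$ is $\zeta$-stationary and to reject if $\theta$ is not $\eta$-stationary. Otherwise either answer is allowed.

The model and the policy at $\theta$ are given as tables. Our upper bounds treat these as exact and count linear programs of polynomial size. Each takes polynomial time when its data are rational. Our hard instances have $\theta=0$ and rational data, including $\varepsilon^q$, with polynomially bounded numerators and denominators.

## 3 STATIONARITY TESTS AND ASCENT

### 3.1 An occupancy relaxation

Let $m_n$ be the expected positive part of a sum of $n$ independent uniform signs, and set
$$\kappa_T=\sum_{n=1}^Tm_n,\qquad \bar m_n=\sqrt{\frac{n+1}{2\pi}}+\frac{1+\log n}{6}.$$
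Fix an integer $K_T$ between $\sum_{n\le T}\bar m_n$ and this sum plus 2. Both $\kappa_T$ and $K_T$ are asymptotic to $\sqrt{2/(9\pi)}\,T^{3/2}$.

We first replace the action values of a kernel by the robust ones. Define $b_P=\mathbb E^P\sum_tG_t\psi_t$.

**Proposition 3.1. (Branch gradients).** *For every kernel $P$,*
$$\nabla J_P=b_P+\mathbb E^P\Big[\sum_te_t\sum_{u\le t}\psi_u\Big].\tag{3}$$

1. *If all gaps of $P$ are at most $\zeta$, then $\|\nabla J_P-b_P\|_1\le K_T\zeta$.*
2. *If $Q_t^P-G_t\le\delta$ at every row, then $\|\nabla J_P-b_P\|_1\le\sqrt{2T}\,\delta$.*

The proof is in Appendix B.1. The vector $b_P$ is linear in the occupancy measure, so the formulation of Manne (1960) applies. Let $\mathcal O$ be the polytope of nonnegative $(\rho,\gamma)$ with $\rho_0=\mu_0$ and
$$\begin{aligned}
\textstyle\sum_y\gamma_t(x,a,x',y)&=\rho_t(x)\pi_t^\theta(x,a)\,\mathbb P_t^0(x,a,x'),\\
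\textstyle\sum_{x',y}\gamma_t(x,a,x',y)c(x',y)&\le\rho_t(x)\pi_t^\theta(x,a)\,\varepsilon^q,\\
\textstyle\sum_{x,a,x'}\gamma_t(x,a,x',y)&=\rho_{t+1}(y).
\end{aligned}$$
Every kernel gives a point of $\mathcal O$ in which $\rho_t$ is the law of $X_t$. Conversely, normalizing $\gamma$ gives a kernel, where we use a worst-case law if $\rho_t(x)=0$. The vector $b_P$ and the weighted gaps $\rho_t(x)\pi_t^\theta(x,a)e_t^P(x,a)$ are linear on $\mathcal O$. Hence
$$\widetilde\Delta_\zeta(\theta)=\min\{N_\zeta(b_P):\ P\text{ is a kernel with all gaps at most }\zeta\}\tag{4}$$
is a linear program with $O(T|\mathcal X|^3|A|+d_\theta)$ variables and constraints. A law of gap zero is a mixture of vertices of gap zero, so (2), (3) and Lemma A.4 give $\widetilde\Delta_0=\Delta_0$.

**Theorem 3.2. (Tractable test).** *Accepting exactly when $\widetilde\Delta_\zeta\le(1+K_T)\zeta$ solves $\mathrm{Test}(\zeta,\eta)$ in each of the following cases:*

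1. *the policy is tabular and $\eta\ge(2K_T+T+1)\zeta$;*
2. *the policy is log-linear and $\eta\ge\sqrt{2K_T\zeta(1+T\zeta)}+(2K_T+1)\zeta$.*

The proof is in Appendix B.2.

### 3.2 Hardness thresholds

Program (4) makes two simplifications. It drops the last term of (3), and it bounds the gap of a mixture rather than the gap of each vertex in it. The next two theorems show that the resulting losses are necessary up to constant factors.

**Theorem 3.3. (Tabular policies).** *Fix $T\ge8$, an order $q$, a rational $\varepsilon>0$, and a rational $C$ with*
$$1\le C<\kappa_{T-2}-\frac{T-2}{2}.$$
*Then $\mathrm{Test}(\zeta,C\zeta)$ is strongly NP-hard for tabular policies with two actions and $\mathcal X\subset\mathbb R$. The tolerance $\zeta$ is part of the input and is inverse polynomial in the model size.*

The range of $C$ is nonempty because $\kappa_6-3=11/8$ and $m_n\ge1/2$.

**Theorem 3.4. (One shared parameter).** *Fix $T\ge2$ and rationals*
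$$0<\zeta\le\eta<\min\Big\{\tfrac14,\sqrt{\kappa_{T-1}\zeta}\Big\}.$$
*Then $\mathrm{Test}(\zeta,\eta)$ is strongly NP-hard for $q=2$, $A=\{-1,1\}$ and $\pi_t^\theta(x,a)\propto e^{\theta a}$. The dimension of the space containing $\mathcal X$ is part of the input.*

Section 4 describes the instances, and Appendices B.3–B.5 give the proofs.

**Corollary 3.5.** *Unless P = NP, no polynomial-time algorithm performs one iteration of near-active ascent, or decides whether a given $(r,\delta)$ satisfies the constraints of (1). This holds already for $T=2$ and $d_\theta=1$.*

Indeed, an iteration decides whether $\Delta_\zeta\le\zeta$. In Appendix B.5, the pair $(r,\delta)=(1,0)$ is feasible exactly for the negative instances.

### 3.3 Ascent without branch enumeration

An algorithm may pass a stationary point without recognizing it. We exploit this with a trust-region step, in the pattern of composite optimization (Cartis et al., 2011).

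**Algorithm 1. Occupancy ascent**

Require: $\theta\in\Theta$ and $\zeta\in(0,1]$. Set $h=\zeta/(8T)$.

1. Compute $V_t$ and $G_t$ at $\theta$.
2. Compute the value $\Phi$ and a maximizer $v$ of
$$\max_{\|v\|_\infty\le h,\ \theta+v\in\Theta}\ \min_P\ \{J_P(\theta)-J(\theta)+\langle b_P,v\rangle\}.\tag{5}$$
3. If $\Phi\le h\zeta/2$, return $\theta$. Otherwise set $\theta\leftarrow\theta+v$ and repeat.

The difference $J_P-J$ is the sum of the weighted gaps. The inner problem is therefore linear on $\mathcal O$, and dualizing it makes (5) one linear program of polynomial size.

**Theorem 3.6. (Finding a stationary policy).** *With exact evaluation, every step of Algorithm 1 increases $J$. It returns a $\zeta$-stationary point after at most $32T/\zeta^2$ steps. If it is restarted from its output with tolerances decreasing to zero, every accumulation point $\bar\theta$ of the outputs satisfies $D^+J(\bar\theta)[r]\le0$ for all $r\in T_0(\bar\theta)$.*

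The proof is in Appendix B.6.

## 4 HARD INSTANCES

### 4.1 A masked random walk example

By (3), the adversary lowers a derivative by incurring a gap whenever the accumulated score is negative. We store this score in the state, masked by an offset. The adversary can remove the mask if a Label Cover instance is satisfiable, and learns almost nothing if its value is small.

Take an instance as in Theorem A.1. Put $n=T-2$ and $M=2n+1$, and fix a small rational $\nu>0$. There are two kinds of states:

- *label states* $(u,\ell,k)\in U\times\mathcal L\times\mathbb Z_M$;
- *walk states* $(v,j,z)$, where $v\in U'$, $j$ is a function $\mathcal L'\to\mathbb Z_M$, and $z\in\mathbb Z_M$.

For each $u$, place its label states in an interval of length $\varepsilon$. Place these intervals and the walk states consecutively on the line, separated by distance $\varepsilon/\nu$. Let $A=\{-1,1\}$. To start, draw a uniform edge $uv$ and enter a fixed label state of $u$. The reference transitions are as follows.

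- At time 0, every state stays in place.
- At time 1, from $(u,\ell,k)$, draw a uniform edge $uv$ at $u$ and an independent uniform $j$. Move to $(v,j,j(\phi_{uv}(\ell))+k)$. Walk states stay in place.
- At times $t\ge2$, move from $(v,j,z)$ to $(v,j,z+a)$. Label states move to a fixed walk state.

Rewards are paid only at times $2\le t<T$. If $y$ is the reference destination of the row, then
$$f(t,x,a,x')=\alpha_t(1+a)+\zeta\frac{|x'-y|^q}{\varepsilon^q},\qquad\alpha_t=\zeta\sum_{l=t-1}^n\frac{m_l}{l}.\tag{6}$$
We have $\alpha_t\le T\zeta$ and $\sum_t\alpha_t=\kappa_n\zeta$. The choice $\zeta^{-1}=T\big(2T+(\operatorname{diam}\mathcal X/\varepsilon)^q\big)$ ensures $R\le1$.

### 4.2 A split-atom example

The second construction hides an NP-hard question in the vertices of one ball.

**Lemma 4.1. (Split atom).** *Fix rationals $\lambda\in(0,1)$ and $\nu\in(0,1/10)$. From an instance of Acyclic Subgraph (Theorem A.2) one can compute a finite Euclidean set $Y$, a point $y^+\in Y$, a law $\mu$ on $Y\setminus\{y^+\}$, and numbers $\varepsilon^2,L$ with $\varepsilon^2/L^2<\nu$. The running time and all numerators and denominators are polynomially bounded. If $\mathcal X\supset Y$ is finite and its other points are at distance at least $L$ from $Y$, then the $W_2$ ball of radius $\varepsilon$ around $\mu$ has these properties:*

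1. *For a positive instance, some vertex $p$ has $p(y^+)=(1-\nu)\lambda$.*
2. *For a negative instance, every vertex $p$ has $p(y^+)\le\nu$ or $p(y^+)\ge1-3\nu$.*

Choose a rational $\eta'$ with $\eta<\eta'<\min\{1/4,\sqrt{\kappa_{T-1}\zeta}\}$, and apply the lemma with $\lambda=\eta'/\kappa_{T-1}$. Add counter states $z_{-T},\dots,z_T$, at distance at least $L$ from $Y$ and from each other. Call the states of $Y\setminus\{y^+\}$ *idle*, and start at one of them.

Every idle row has reference law $\mu$. From $z_i$ the reference move is to $z_{i+a}$, clipped at the ends. The state $y^+$ has the same reference moves and rewards as $z_0$. The only reward is paid at time $T-1$. It equals
$$\tfrac12-\eta'+\eta'a\quad\text{at idle states},\qquad\mathbb 1_{\{i+a<0\}}+\tfrac12\mathbb 1_{\{i+a=0\}}\quad\text{at }z_i.$$

Staying idle gives derivative $\eta'$. Sending a fraction $\lambda$ to $y^+$ at every step cancels it, at a gap of about $\lambda\eta'=\eta'^2/\kappa_{T-1}$ per row. This is where the square root comes from.

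## 5 CONCLUSION AND FUTURE WORK

The near-active program has no polynomial-time implementation unless P = NP. How well its test can be approximated depends on parameter sharing: the tolerance grows by a factor of order $T^{3/2}$ for tabular policies, and to order $\sqrt\zeta$ with a shared parameter. The ascent guarantee survives once the step is changed.

We have not determined the leading constants. For long horizons our bounds differ by a factor of 2 in the tabular case, and by $\sqrt2$ in the shared case with small $\zeta$. Theorem 3.4 leaves open other Wasserstein orders and fixed dimension. All results concern known finite models.

## A APPENDIX

### A.1 Background on hard problems

**Theorem A.1. (Label Cover; Arora et al., 1998; Raz, 1998).** *For every $\delta>0$ there are finite sets $\mathcal L,\mathcal L'$ for which the following is NP-hard. The input is a bipartite graph $(U,U',E)$ with maps $\phi_{uv}:\mathcal L\to\mathcal L'$ on its edges. A labeling satisfies $uv$ if $\phi_{uv}(\ell(u))=\ell'(v)$. Distinguish the case in which some labeling satisfies every edge from the case in which none satisfies more than a fraction $\delta$.*

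**Theorem A.2. (Acyclic Subgraph; Karp, 1972).** *Given a loopless digraph with at most one arc between any two nodes, and an integer $k$ with $|E|/2\le k\le|E|$, it is NP-hard to decide whether some set of $k$ arcs is acyclic.*

This is Feedback Arc Set, stated for the arcs that are kept. Subdividing arcs gives the restriction on the graph, and for $k<|E|/2$ the answer is always yes.

### A.2 Additional results

The next lemma uses Lindeberg's replacement argument. The same Gaussian constant governs the maximal variation of a bounded martingale (Mertens and Zamir, 1977).

**Lemma A.3. (Scores).** *Let $\|r\|_\infty\le1$ and $s_t=\langle\psi_t,r\rangle$. Under any kernel and from any starting state, a sum $Z$ of $n$ consecutive $s_t$ satisfies $\mathbb EZ^2\le n$ and $\mathbb EZ_+=\mathbb EZ_-\le\bar m_n$.*

*Proof.* Given the past and $X_t$, the variable $s_t$ is the centered version of $\langle\chi_t,r\rangle\in[-1,1]$. So it has mean zero, variance at most 1 and third absolute moment at most 2. This gives $\mathbb EZ=0$ and $\mathbb EZ^2\le n$.

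Let $\xi$ be standard normal and $F(x,\tau)=\mathbb E(x+\sqrt\tau\xi)_+$. Then $\partial_x^2F\ge0$ and $|\partial_x^3F|\le1/(4\tau)$. Since $\mathbb E|\xi|^3\le2$, Taylor's formula gives, conditionally on the past,
$$\mathbb EF(x+s_t,\tau)\le\mathbb EF(x+\xi,\tau)+\frac1{6\tau}=F(x,\tau+1)+\frac1{6\tau}.$$
Start from $Z_+\le F(Z,1)$ and remove the increments from last to first. We obtain $\mathbb EZ_+\le F(0,n+1)+\sum_{\tau\le n}1/(6\tau)\le\bar m_n$. □

**Lemma A.4. (Mixed rows).** *If every row of $P$ is a mixture of vertices with gap at most $\eta$, then $\nabla J_P\in\operatorname{conv}\{\nabla J_\sigma:\sigma\in S_\eta\}$.*

*Proof.* Draw a vertex independently in each row with the given weights. A path uses each row at most once, so $J_P=\mathbb E J_\sigma$ as functions of $\theta$. □

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Proposition 3.1

Subtracting the recursions for $Q_t^P$ and $G_t$ gives
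$$Q_t^P(x,a)-G_t(x,a)=\mathbb E^P\Big[\sum_{u\ge t}e_u\,\Big|\,X_t=x,\ a_t=a\Big].\tag{7}$$
Substituting in the classical formula $\nabla J_P=\mathbb E^P\sum_tQ_t^P\psi_t$ proves (3). If $0\le e_t\le\zeta$, Lemma A.3 gives $|\mathbb E^P[e_t\sum_{u\le t}s_u]|\le\zeta\bar m_{t+1}$. Summing proves part 1.

For part 2, let $\Gamma=\sum_te_t$ and $Z=\sum_ts_t$. Since $\mathbb E^P[e_ts_u]=0$ for $u>t$, we have $\langle\nabla J_P-b_P,r\rangle=\mathbb E^P[\Gamma Z]$. By (7),
$$\mathbb E^P\Gamma^2\le2\,\mathbb E^P\sum_te_t\sum_{u\ge t}e_u\le2\delta\,\mathbb E^P\Gamma\le2\delta^2.$$
The Cauchy–Schwarz inequality concludes. □

We record one more bound. Since $\langle\nabla J_P,r\rangle=\mathbb E^P[RZ]=\mathbb E^P[(R-\frac12)Z]$,
$$\|\nabla J_P\|_1\le\min\{\bar m_T,\sqrt T/2\}.\tag{8}$$
Proposition 3.1 and (8) also apply to the model started at any later time and state, with the remaining horizon in place of $T$.

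### B.2 Proof of Theorem 3.2

Suppose that $\theta$ is $\zeta$-stationary. By (2), some mixture of selections in $S_\zeta$ has $N_\zeta(\mathbb E\nabla J_\sigma)\le\zeta$. Averaging their points of $\mathcal O$ gives a kernel feasible for (4) with $b_P=\mathbb Eb_\sigma$. Proposition 3.1 yields $\widetilde\Delta_\zeta\le(1+K_T)\zeta$, so the test accepts.

Conversely, suppose that the test accepts, and let $P$ attain (4). Write each row as a mixture of vertices. By Markov's inequality, those with gap above $\eta$ have total weight at most $\zeta/\eta<1$. Delete them and renormalize to obtain $P'$. This does not increase the gap of any row. By Lemma A.4, the inequality $N_\eta\le N_\zeta$ and Proposition 3.1,
$$\Delta_\eta\le N_\zeta(\nabla J_{P'})\le N_\zeta(b_{P'})+K_T\zeta.\tag{9}$$

*Tabular case.* The block $(t,x)$ of $b_P$ is $\rho_t^P(x)$ times a vector that does not depend on $P$. Thus $N_\zeta(b_P)$ is a linear function of $\rho^P$ with nonnegative coefficients. Entrywise, $P'\le P/(1-\zeta/\eta)$, and so $\rho_t^{P'}\le\rho_t^P/(1-T\zeta/\eta)$. By (9),
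$$\Delta_\eta\le\frac{(2K_T+1)\zeta}{1-T\zeta/\eta}\le\eta.$$

*General case.* Fix $\|r\|_\infty\le1$, and define
$$U_t^{P'}(y)=\mathbb E^{P'}\Big[\sum_{u\ge t}G_us_u\,\Big|\,X_t=y\Big].\tag{10}$$
By (8) and Proposition 3.1, $|U_t^{P'}|\le\bar m_{T-t}+K_T\zeta$. Changing the kernel one time step at a time gives
$$\langle b_P-b_{P'},r\rangle=\sum_{t=0}^{T-2}\mathbb E^P\big\langle(P-P')(t,X_t,a_t),\,U_{t+1}^{P'}\big\rangle.$$
Each row of $P-P'$ has $\ell_1$ norm at most $2\zeta/\eta$. Hence $\|b_P-b_{P'}\|_1\le2K_T(1+T\zeta)\zeta/\eta$, and (9) gives
$$\Delta_\eta\le(2K_T+1)\zeta+2K_T(1+T\zeta)\zeta/\eta\le\eta.\qquad\square$$

### B.3 Proof of Theorem 3.3

Use the model of Section 4.1. For fixed $T,q,\nu,\delta$, its size and all its numbers are polynomially bounded. Since $C\zeta<1\le B$, every $r\in[-1,1]^{d_\theta}$ is feasible at both tolerances.

*Gaps.* Backward induction shows that $V_t$ is constant in $x$ at $\theta=0$. Moreover $G_t(x,a)=\alpha_ta+\text{const}$, where $\alpha_0=\alpha_1=0$. All gaps at times 0 and 1 vanish.

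At later times the ball is the simplex $\{p:\sum_{x'}p(x')|x'-y|^q\le\varepsilon^q\}$. Its vertex $\delta_y$ has gap 0. Every other vertex exhausts the budget, and has gap exactly $\zeta$ by (6). Thus $S_\zeta$ and $S_{C\zeta}$ both contain all selections.

By the spacing of the states, at times $t\ge1$ every law in a ball is within total variation $\nu$ of the reference. At time 0, at most mass $\nu$ leaves the interval of $u$.

By (3), $\nabla J_P=\mathbb E^P\Xi$, where
$$\Xi=\sum_t\psi_t\Big(\alpha_ta_t+\sum_{t'\ge t}e_{t'}\Big),\qquad\|\Xi\|_1\le2T^2\zeta.$$
Here $\psi_t$ has entry $a_ta'/2$ at each coordinate $(t,X_t,a')$ and is zero elsewhere. Below we change the path law while keeping the functions $e_t^P$ fixed. A change of $\omega$ in total variation moves $\mathbb E\Xi$ by at most $4T^2\zeta\omega$ in $\ell_1$. Write $Z_l=a_2+\dots+a_{l+1}$.

*Satisfiable instances.* Let $\ell,\ell'$ satisfy all edges. For $k\in\mathbb Z_M$ define a kernel $P^k$ as follows.

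- At time 0, move from the label states of $u$ to $(u,\ell(u),k)$.
- At a row $(t,(v,j,z),a)$ with $t\ge2$, choose a vertex of gap $\zeta$ if $z+a-j(\ell'(v))-k\in\{-n,\dots,-1\}$ modulo $M$.
- In all remaining cases, use the reference law.

Draw $k$ uniformly, and replace the transitions at times $t\ge1$ by the reference ones. This costs at most $T\nu$ in total variation. Under the resulting law, $e_{l+1}=\zeta\mathbb 1_{\{Z_l<0\}}$. Because $k$ is uniform, each $X_t$ is independent of the entire action sequence.

The blocks of $\mathbb E\Xi$ at times 0 and 1 vanish, since $a_0$ and $a_1$ are independent of the gaps. For $t\ge2$, every block is a multiple of
$$\alpha_t+\zeta\sum_{l=t-1}^n\mathbb E\big[a_t\mathbb 1_{\{Z_l<0\}}\big]=\alpha_t-\zeta\sum_{l=t-1}^n\frac{m_l}{l}=0.$$
The first equality uses exchangeability of the actions. Therefore $\|M^{-1}\sum_k\nabla J_{P^k}\|_1\le4T^3\nu\zeta$. For $\nu\le1/(4T^3)$, Lemma A.4 and (2) show that $0$ is $\zeta$-stationary.

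*Instances of value at most $\delta$.* Let $r_{t,x,a}=a$ for $t\ge2$ and $r_{t,x,a}=0$ otherwise. Then
$$\langle\Xi,r\rangle=\kappa_n\zeta+\sum_{l=1}^ne_{l+1}Z_l,\tag{11}$$
which depends only on the path from time 2.

Fix any selection $\sigma$. Return to the interval of $u$ the mass that leaves it at time 0, and use the reference transitions afterwards. This costs at most $T\nu$. Now $uv$ is a uniform edge, the law of $(\ell,k)$ given the edge depends only on $u$, and $j$ is independent of these variables.

We show that the coordinate $z$ of $X_2$ is nearly uniform given $(v,j)$, by the collision argument of the leftover hash lemma (Impagliazzo et al., 1989). Given $v$, take two independent copies $(\ell_1',k_1)$ and $(\ell_2',k_2)$ of $(\phi_{uv}(\ell),k)$.

Consider the random labeling in which each $u$ draws from its law of $\ell$, and each $v$ independently draws from its law of $\ell'_2$. It satisfies an expected fraction $\Pr(\ell_1'=\ell_2')$ of the edges, so this probability is at most $\delta$. If $\ell_1'\ne\ell_2'$, then $j(\ell_1')+k_1=j(\ell_2')+k_2$ with probability $1/M$. Consequently $\mathbb E\sum_z\Pr(z\mid v,j)^2\le1/M+\delta$, and the Cauchy–Schwarz inequality gives
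$$\mathbb E\sum_z\big|\Pr(z\mid v,j)-1/M\big|\le\sqrt{M\delta}.$$

We may therefore replace $z$ at time 2 by an independent uniform variable, at a further cost of at most $\sqrt{M\delta}$. After this change, $(X_{l+1},a_{l+1})$ is independent of the centered variable $Z_{l-1}$. Hence $\mathbb E[e_{l+1}Z_l]=\mathbb E[e_{l+1}a_{l+1}]\ge-\zeta/2$. By (11),
$$\langle\nabla J_\sigma,r\rangle\ge\zeta\Big(\kappa_n-\frac n2-4T^2\big(T\nu+\sqrt{M\delta}\big)\Big).$$
For small enough constants $\nu$ and $\delta$, this exceeds $C\zeta$ for every $\sigma$. So $0$ is not $C\zeta$-stationary, and Theorem A.1 concludes. □

### B.4 Proof of Lemma 4.1

Chandrasekaran et al. (1982) showed that it is hard to decide whether a general polytope has a vertex with a prescribed objective value. We need a version with a constant gap for a Wasserstein ball.

*Construction.* Let the digraph have $n$ nodes. Set
$$w=\nu/|E|,\qquad\beta=4n+2|E|+3,\qquad\Lambda=3\beta|E|,\qquad D=2\Lambda,\qquad L=3D/w.$$
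Using orthonormal vectors $\mathbf i_v,\mathbf j_v,\mathbf j_{uv}$, represent a node $v$ and an arc from $u$ to $v$ by
$$x_v=\beta\mathbf i_v+\Lambda\mathbf j_v,\qquad x_{uv}=(\beta+1)\mathbf i_u+\beta\mathbf i_v+\Lambda\mathbf j_{uv}.$$
Put $c_0=2\Lambda^2+\beta^2+1$. The squared distance from $x_{uv}$ is:

- $c_0$ to its tail $x_u$;
- $c_0+2\beta$ to its head $x_v$;
- between $c_0+\beta^2-1$ and $c_0+15\beta^2\le D^2$ to any other graph point distinct from itself.

On a separate axis put $o=0$, $y^+=D+\tau/(4D)$ and $y^-=-D+\tau/(4D)$, where $\tau=2\beta w/(1-\nu)$. Then $|y^+|^2-|y^-|^2=\tau$ and $|y^-|\le D\le|y^+|\le2D$. Translate the graph points to distance at least $L$ from these three points. The two groups form $Y$.

Let $\mu$ put mass $1-\nu$ at $o$ and mass $w$ at each arc point. Set
$$\varepsilon^2=(1-\nu)|y^-|^2+w\big(|E|c_0+2\beta(k+\lambda)\big)\le D^2.$$
A coupling within this budget moves mass at most $\varepsilon^2/L^2<w$ over distances of $L$ or more. In particular, an unsplit atom remains in its group.

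*Positive instances.* Some order of the nodes has at least $k$ forward arcs, and its reverse has at most $|E|-k\le k$. An adjacent transposition changes the count by at most one. Hence some order has exactly $k$ forward arcs.

For that order put $H(x_v)=-4\beta\operatorname{rank}(v)$ and $H(y^\pm)=-|y^\pm|^2$, and put $H=2D^2$ elsewhere. For an arc point $x$, the unique minimizer of $H+c(x,\cdot)$ is its head if the arc is forward, and its tail otherwise. Other nodes are excluded because $\beta^2-1>4\beta n$. For $o$, the minimizers are exactly $y^+$ and $y^-$.

Every law $p$ in the ball satisfies
$$\langle p,H\rangle\ge\sum_x\mu(x)\min_y\{H(y)+c(x,y)\}-\varepsilon^2.$$
Equality requires a coupling that uses only these minimizers and exhausts the budget. Exactly one coupling does so, and it sends a fraction $\lambda$ of the atom $o$ to $y^+$. Its marginal uniquely minimizes $\langle\cdot,H\rangle$, so it is a vertex.

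*Negative instances.* A vertex $p$ of the ball is the marginal of a vertex $\gamma$ of the polytope of feasible couplings. That polytope is a product of simplices cut by one inequality. So $\gamma$ splits at most one atom. If it splits one, there are two destinations and the budget is exhausted.

Less than $w$ of mass reaches or leaves the group $\{o,y^+,y^-\}$. Thus $p(y^+)\le\nu$ or $p(y^+)\ge1-2\nu$, unless the atom $o$ is split between $y^+$ and one of $o,y^-$.

Suppose it is split between $y^+$ and $o$. The arc atoms cost at most $\nu D^2$, so
$$\gamma(o,y^+)|y^+|^2\ge(1-\nu)|y^+|^2-2\beta w-\nu D^2.$$
This gives $p(y^+)\ge1-3\nu$.

Suppose it is split between $y^+$ and $y^-$. Let $s$ be the sum of the squared displacements of the arc atoms. The budget equation gives
$$\big|\,s-|E|c_0-2\beta k\,\big|<2\beta.\tag{12}$$
If an arc atom stays in place, then $s\le(|E|-1)(c_0+15\beta^2)\le|E|c_0-2\beta$. If all move and one avoids its head and tail, then $s\ge|E|c_0+\beta^2-1\ge|E|c_0+2\beta(k+1)$. Both contradict (12). So every arc atom goes to its head or its tail, and exactly $k$ go to their heads.

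These $k$ arcs contain a directed cycle, because the instance is negative. Sending the arcs of that cycle to their tails preserves $p$ and strictly lowers the cost. The split of $o$ can then be changed in either direction. Thus $p\pm\omega(\delta_{y^+}-\delta_{y^-})$ lie in the ball for small $\omega>0$, which is impossible for a vertex. □

### B.5 Proof of Theorem 3.4

Use the model of Section 4.2 at $\theta=0$. Constants in $O(\nu)$ depend only on $T$ and $\eta'$. We choose $\nu$ as a sufficiently small constant.

From $y^+$ or a counter state, every law in the ball is within total variation $\nu$ of the reference. From an idle state, every such law puts mass below $\nu$ on the counter states. By symmetry of the walk, $V_t(y^+)=\frac12+O(\nu)$ for $t<T$. Since $\mu$ is supported on idle states, backward induction gives $V_t=\frac12-\eta'+O(\nu)$ on them. The gap of $p$ at an idle row with $t\le T-2$ is therefore
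$$\eta'p(y^+)+O(\nu).\tag{13}$$

For any selection, $J_\sigma'(0)=\mathbb E^\sigma[R\sum_ta_t]$, and the integrand is bounded by $T$. In particular, if $\sigma$ sends mass $O(\nu)$ to $y^+$ from every such idle row, then
$$J_\sigma'(0)=\eta'+O(\nu).\tag{14}$$

*Negative instances.* By (13), vertices with $p(y^+)\ge1-3\nu$ have gap above $\eta$. Lemma 4.1 shows that (14) applies to every $\sigma\in S_\eta$. The direction $r=1$ gives $\Delta_\eta(0)>\eta$.

*Positive instances.* Let $\sigma$ use the vertex of Lemma 4.1(1) at idle rows with $t\le T-2$, and worst-case vertices elsewhere. Its gaps are at most $\lambda\eta'+O(\nu)<\zeta$, so $\sigma\in S_\zeta$.

A path entering $y^+$ at time $t+1$ has $T-1-t$ actions left. Its continuation has derivative $-m_{T-1-t}+O(\nu)$. Hence
$$\begin{aligned}
J_\sigma'(0)&=(1-\lambda)^{T-1}\eta'-\sum_{t=0}^{T-2}\lambda(1-\lambda)^tm_{T-1-t}+O(\nu)\\
&\le(1-\lambda)^{T-2}\big((1-\lambda)\eta'-\lambda\kappa_{T-1}\big)+O(\nu)\\
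&=-\lambda\eta'(1-\lambda)^{T-2}+O(\nu)<0.
\end{aligned}$$
By (13) and (14), a selection in $S_0$ has positive derivative. The convex hull in (2) thus contains zero, and $\Delta_\zeta(0)=0$. Theorem A.2 concludes. □

### B.6 Proof of Theorem 3.6

By (8), every $Q_t^P$ is $(\sqrt T/2)$-Lipschitz in $\theta$ for $\|\cdot\|_\infty$, and hence so is $G_t$. For $\|r\|_\infty\le1$, the second derivative of $J_P$ along $r$ is
$$\mathbb E^P\Big[\big(R-\tfrac12\big)\Big(\big(\textstyle\sum_ts_t\big)^2-\sum_t\operatorname{Var}(s_t\mid X_t)\Big)\Big].$$
Its absolute value is at most $T$.

*Steps.* Let $v$ be the step and take $\sigma\in S_0(\theta+v)$. At $\theta$ we have $Q_t^\sigma-G_t\le\sqrt T\,h$. Proposition 3.1(2) gives $\|\nabla J_\sigma-b_\sigma\|_1\le\sqrt2\,Th$. Therefore
$$J(\theta+v)=J_\sigma(\theta+v)\ge J_\sigma(\theta)+\langle b_\sigma,v\rangle-(\sqrt2+\tfrac12)Th^2\ge J(\theta)+\Phi-2Th^2.$$
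Each step gains more than $h\zeta/4=\zeta^2/(32T)$. Since $0\le J\le1$, the bound on the number of steps follows.

*Termination.* Suppose that $\Phi\le h\zeta/2$, and fix $r\in T_\zeta(\theta)$. Then $hr$ is feasible in (5). The inner objective at $hr$ is $\mathbb E^P\sum_t(e_t+hG_ts_t)$. Backward induction gives a selection $\sigma$ that minimizes the remaining sum from every row.

Let $\delta=\max(Q_t^\sigma-G_t)$ over all rows. At a row attaining this maximum, compare $\sigma$ with some $\sigma^*\in S_0(\theta)$. With the notation (10), equation (7) gives
$$\delta\le h\big(\|U_{t+1}^\sigma\|_\infty+\|U_{t+1}^{\sigma^*}\|_\infty\big)\le h\big(\sqrt T+\sqrt{2T}\,\delta\big).$$
The second inequality uses (8) and Proposition 3.1(2). Since $\sqrt{2T}\,h\le1/2$, we get $\delta\le2\sqrt T\,h\le\zeta$. By (7) all gaps of $\sigma$ are at most $\delta$, so $\sigma\in S_\zeta(\theta)$.

Also $h\langle b_\sigma,r\rangle\le\Phi$, because $J_\sigma\ge J$. Thus
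$$\langle\nabla J_\sigma,r\rangle\le\zeta/2+2\sqrt2\,Th<\zeta.$$
As $r$ was arbitrary, $\theta$ is $\zeta$-stationary.

*Limits.* This part follows the proof of Theorem 3.8 in Anonymous (2027). Let outputs $\theta_k$, with tolerances $\zeta_k\to0$, converge to $\bar\theta$, and fix $r\in T_0(\bar\theta)$. For large $k$ we have $r\in T_{\zeta_k}(\theta_k)$. So some $\sigma_k\in S_{\zeta_k}(\theta_k)$ satisfies $\langle\nabla J_{\sigma_k}(\theta_k),r\rangle\le\zeta_k$.

There are finitely many selections, so one selection $\sigma$ occurs infinitely often. By continuity, $\sigma\in S_0(\bar\theta)$ and $\langle\nabla J_\sigma(\bar\theta),r\rangle\le0$. Since $J\le J_\sigma$ with equality at $\bar\theta$, we conclude that $D^+J(\bar\theta)[r]\le0$. □
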